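\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ue}{\underline\eta}
\newcommand{\uz}{\underline\zeta}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cut}{cut}

\title{Cyber Risk Management and Mitigation on Directed SIS Networks with Bounded Rates: The Exact Worst-Case Price of Decentralization}
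\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted control of the exact Markov Susceptible-Infected-Susceptible (SIS) model of cyber contagion on finite directed networks. Each node chooses its self-protection, isolation and mitigation, pays a positive baseline cost, and has bounded total rates and costs. The bounds are arbitrary, so contagion may be strong. We determine how much is lost when each node sees only a bounded neighborhood. Suppose that letting through a fraction $\eta$ of attacks has a convex cost $c(\eta)$. Then the worst-case ratio between the cost of the best local rule and the centralized optimum is exactly $\kappa(c)=\sup c/\check c$, where $\check c$ is the convex envelope of $c$ as a function of $\log\eta$. A message-passing policy improvement algorithm achieves $(1+\epsilon)\kappa(c)$ in $\exp(\mathrm{poly}(1/\epsilon))$ rounds per decision, independently of the network size. The lower bound holds on networks of identical nodes. The ratio equals one precisely under the log-convexity condition behind the Gordon--Loeb $1/e$ rule. Under that condition the value function is submodular and some optimal feedback is monotone. Without it, approximating the value within some constant factor is NP-hard. For the quadratic cost of Na, Jin, Xu and Yang, the ratio is one if and only if self-protection can block at most half of the attacks, and it is infinite if all attacks can be blocked.
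\end{abstract}

\section{Introduction}

A compromised computer endangers the machines connected to it, so the value of defending one node depends on the state of the others. Epidemic models make this dependence explicit. \citet{fww} and \citet{xuhua} price cyber insurance with Markov SIS processes on networks, and \citet{awiszus} use network contagion models to compare security measures. In these works the defenses do not respond to the current pattern of infection.

\citet{na} formulate the real-time problem. In their model, proactive management reduces external attacks and internal contagion, while reactive mitigation speeds up recovery. The state is the infected fraction, which follows a one-dimensional diffusion, and the discounted cost is minimized by policy improvement. Their computations suggest that both defenses weaken as infection grows, and that prevention and mitigation play asymmetric roles. They leave networks of heterogeneous nodes for future work.

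On a network of $n$ nodes the Hamilton-Jacobi-Bellman (HJB) equation has $2^n$ unknowns, and an optimal action at one node may depend on every other node. A defense that scales has to work with nearby information. It is therefore important to know how much such a defense must lose against an ideal central planner.

Several lines of work bear on this question. For static investments in mean-field SIS models, a logarithmic change of variables leads to convex programs or relaxations \citep{preciado,mai}. For the exact process, \citet{lefevre} obtains monotone optimal policies in a well-mixed population, and \citet{dot} give a centralized curing policy with order-optimal extinction time when the budget is large enough. For general networked decision processes, \citet{qwl} learn local policies that approximate stationary points of the objective. The closest result to ours is that of \citet{zhang}. They ask how large the gap between local and centralized policies is, and show that it is small under entropy regularization and a restriction on the interaction strength. \citet{jl} obtain near-optimal distributed controls for diffusions with convex costs. These results do not determine the gap under strong contagion.

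The answer involves a condition from the economics of information security. \citet{gl} found, for two families of breach functions, that a single firm should never spend more than $1/e$ of its expected loss on protection. \citet{baryshnikov} and \citet{lelarge} extended this rule to all log-convex breach functions; see \citet{callegaro} for a dynamic single-firm model. We show that the distance from this log-convexity condition, measured by an explicit index $\kappa$, is exactly the worst-case price of decentralization.

Throughout, costs are discounted and include a positive baseline, each node has bounded total rates and costs, and the self-protection cost is convex (Assumption~\ref{A:basic}). Our contributions are as follows.
\begin{itemize}
\item We construct a local policy whose cost is at most $(1+\epsilon)\kappa$ times the centralized optimum, on every network and from every initial state (Theorem~\ref{T:upper}). It needs no weak interaction and no large discount rate. For fixed $\epsilon$ and fixed model bounds, a decision takes a bounded number of communication rounds and nearly linear total work.
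\item We prove that no local policy guarantees a factor below $\kappa$, even on directed networks of identical nodes (Theorem~\ref{T:lower}). The index depends only on the self-protection cost, and not on the costs of isolation and mitigation. This is a precise asymmetry between prevention and mitigation.
\item When $\kappa=1$, the value function is submodular, and some optimal feedback mitigates and isolates less at each infected node as more nodes become infected (Theorem~\ref{T:structure}). When $\kappa>1$, approximating the value within some constant factor is NP-hard (Theorem~\ref{T:hard}).
\end{itemize}

The proofs use the theory of submodular functions \citep{lorentz,edmonds,topkis}, in the form developed by \citet{bach}. Passing approximate subgradients between stages follows \citet{lanzhou}, and running exponential weights at each state follows \citet{ekm}. Comparing locally identical graphs is a classical method in distributed computing \citep{angluin,linial}. Two further steps are needed here. The first is a rearrangement inequality for a node that protects itself against all its neighbors at once (Proposition~\ref{P:key}). The second is a pair of locally identical networks on which contagion is governed by the arithmetic and the geometric mean of the protection levels, respectively.

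Section~\ref{S:model} formulates the problem. Section~\ref{S:hjb} treats the HJB equation when $\kappa=1$. Section~\ref{S:alg} contains the algorithm, the lower bounds and examples, and Section~\ref{S:end} concludes. The longer technical proofs are in the appendices.

\section{Networked SIS model and mathematical formulation}\label{S:model}

The state is $x\in\{0,1\}^n$, where $x_i=1$ means that node $i$ is infected. Node $i$ has an external attack rate $\alpha_i\ge0$ and an unassisted recovery rate $\gamma_i\ge0$. It transmits to node $j$ at rate $\beta_{ij}\ge0$, with $\beta_{ii}=0$. Its action is
\[
u_i=(\eta_i,\zeta_i,\rho_i)\in[\ue_i,1]\times[\uz_i,1]\times[0,\bar\rho_i],
\qquad \ue_i,\uz_i\in[0,1].
\]
\emph{Self-protection} lets a fraction $\eta_i$ of incoming attacks through. \emph{Isolation} lets a fraction $\zeta_i$ of outgoing attacks through. \emph{Mitigation} adds $\rho_i$ to the recovery rate. Thus the process $X_t$ flips coordinate $i$ at rate
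\begin{equation}\label{E:rates}
q_i(x,u)=(1-x_i)\,\eta_i\Big(\alpha_i+\sum_j\beta_{ji}\zeta_jx_j\Big)+x_i(\gamma_i+\rho_i).
\end{equation}
The running cost is $f=\sum_if_i$, where
\begin{equation}\label{E:cost}
f_i(x,u)=a_0+(1-x_i)c_i(\eta_i)+x_i\big[\ell_i+c_i^I(\zeta_i)+c_i^M(\rho_i)\big],\qquad \ell_i\ge0.
\end{equation}
An admissible control is predictable with respect to the history of the whole network and any independent randomization. We set
\[
J(x;u)=\E_x\int_0^\infty e^{-\delta t}f(X_t,u_t)\dd t,\qquad V(x)=\inf_uJ(x;u).
\]
The following assumption is in force throughout.

\begin{assumption}\label{A:basic}
We have $\delta>0$ and $a_0>0$, and there is a constant $\Lambda\ge\max(1,\delta)$ such that for every $i$,
\[
\alpha_i+\sum_j\beta_{ji}\le\Lambda,\qquad \sum_j\beta_{ij}\le\Lambda,\qquad \gamma_i+\bar\rho_i\le\Lambda,\qquad f_i\le\Lambda .
\]
The functions $c_i,c_i^I,c_i^M$ are continuous and nonnegative, $c_i^I$ is nonincreasing, and $c_i^M$ is nondecreasing. The self-protection cost $c_i$ is convex and nonincreasing, $c_i(1)=0$, and $c_i(0)>0$ if $\ue_i=0$.
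\end{assumption}

No bound on the degrees is imposed. Since $f\ge a_0n$, we have $V\ge a_0n/\delta$.

\begin{remark}
Take identical nodes, $\beta_{ij}=\beta/n$ for $i\ne j$, and common actions $\eta_i=\zeta_i=\eta$, $\rho_i=\rho$. The infected fraction $\bar x$ then has drift
\[
\eta\alpha(1-\bar x)+\eta^2\beta\bar x(1-\bar x)-(\gamma+\rho)\bar x,
\]
as in \citet{na}. Their running cost is $f/n$ with $\ell_i=a_I$, $c_i=a_m^S(1-\eta)^2$, $c_i^I=a_m^I(1-\zeta)^2$ and $c_i^M=a_r\rho^2$. Our model differs from theirs in three ways. Actions are chosen node by node, mitigation is bounded, and the noise comes from individual events rather than from a Brownian perturbation of $\beta$.
\end{remark}

Nodes $i$ and $j$ are \emph{linked} if $\beta_{ij}+\beta_{ji}>0$. Distances, degrees and balls refer to the undirected graph of links. Each node has a private uniform random seed, and there is one public uniform seed. All seeds are independent.

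\begin{definition}\label{D:local}
An \emph{$R$-local policy} is a measurable rule, the same on all networks, that determines $u_i(t)$ from $t$, the public seed, and the isomorphism class of the ball of radius $R$ rooted at $i$. The ball carries the model data, the private seeds and the state histories on $[0,t)$. A policy is \emph{local} if it is $R$-local for some $R$. The \emph{price of decentralization} of a self-protection cost $c$ on $[\ue,1]$ is
\[
\Pi(c)=\sup_{\Lambda,\delta,a_0}\ \inf_{\pi\text{ local}}\ \sup_{\text{networks},\,x}\ \frac{J(x;\pi)}{V(x)} .
\]
The last supremum is over networks that satisfy Assumption~\ref{A:basic} with the given constants and have $c_i=c$ at every node.
\end{definition}

\begin{definition}\label{D:kappa}
If $\ue>0$, let $\check c$ be the largest function below $c$ for which $y\mapsto\check c(e^y)$ is convex on $[\log\ue,0]$, and put
\[
\kappa(c)=\sup_{\ue\le\eta\le1}\frac{c(\eta)}{\check c(\eta)},\qquad\text{with } 0/0=1 .
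\]
If $\ue=0$, put $\kappa(c)=\infty$.
\end{definition}

For $\ue>0$, the function $\check c$ is continuous, convex and nonincreasing, and it agrees with $c$ at both endpoints. It is therefore itself an admissible self-protection cost. Example~\ref{X:linear} shows that $\kappa(c)$ is then finite. If $c$ is strictly decreasing, its inverse is the \emph{breach function}, which maps spending to the fraction of successful attacks. In that case $\kappa(c)=1$ if and only if the breach function is positive and log-convex.

\section{Hamilton-Jacobi-Bellman equation and submodularity}\label{S:hjb}

Let $D_iv(x)$ be the change in $v(x)$ when $x_i$ is raised from $0$ to $1$. The generator is
$\mathcal L^uv=\sum_iq_i(x,u)(1-2x_i)D_iv$.
The state space is finite and the action space is compact. Hence $V$ is the unique solution of
\begin{equation}\label{E:hjb}
\delta V(x)=\min_u\{f(x,u)+\mathcal L^uV(x)\},
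\end{equation}
and every minimizing feedback is optimal \citep{guo}. In this section we also assume the following.

\begin{assumption}\label{A:GL}
For every node $i$, $\kappa(c_i)=1$. That is, $\ue_i>0$ and $y\mapsto c_i(e^y)$ is convex.
\end{assumption}

A function $\Phi$ on a product of totally ordered sets, with values in $\mathbb R\cup\{\infty\}$, is \emph{submodular} if
$\Phi(y\wedge y')+\Phi(y\vee y')\le\Phi(y)+\Phi(y')$.
We use two facts from \citet{topkis}. A finite function is submodular if it has decreasing differences in each pair of coordinates, and partial minimization preserves submodularity.

\begin{theorem}\label{T:structure}
Under Assumptions~\ref{A:basic} and~\ref{A:GL}, $V$ is nondecreasing and submodular. There is an optimal feedback with the following properties for every $i$. On $\{x_i=1\}$, $\rho_i(x)$ is nonincreasing and $\zeta_i(x)$ is nondecreasing. On $\{x_i=0\}$, the infection rate $q_i(x,u(x))$ is nondecreasing.
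\end{theorem}

The proof is at the end of the section. It passes through a discrete-time scheme, which is also the basis of the algorithm.

\subsection{A discrete-time scheme}

Fix a step $h\le1/(2\Lambda)$ and an integer $H$ with $T=Hh\ge1$, and put $L=e^{\Lambda(T+1)}$. The one-step probability that node $i$ is infected is
\[
p_i(x,u)=x_i+h(1-2x_i)q_i(x,u).
\]
Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Starting from $W_0=0$, define
\begin{equation}\label{E:scheme}
Q_k(p)=e^{-\delta h}\,\E W_k\big((\mathbf 1\{\xi_i\le p_i\})_i\big),\qquad
W_{k+1}(x)=\min_u\big\{hf(x,u)+Q_k(p(x,u))\big\}.
\end{equation}
The function $Q_k$ is affine in each coordinate. It is submodular whenever $W_k$ is.

\begin{lemma}\label{L:lip}
For $k\le H+1$ we have $0\le D_iW_k\le L$, and hence $0\le\partial_iQ_k\le L$.
\end{lemma}

\begin{proof}
Suppose $0\le D_iW_k\le L_k$ for all $i$, and let $x\le x'$ differ only at node $i$. At $x$, use the optimal action for $x'$ with $\eta_i=1$. This does not increase the cost. It does not increase any coordinate of $p$ either, because $h\Lambda\le1-h\Lambda$. Hence $W_{k+1}(x)\le W_{k+1}(x')$.

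At $x'$, use the optimal action for $x$. The one-step cost rises by at most $h\Lambda$, the coordinate $p_i$ by at most $1$, and the other coordinates by at most $h\Lambda$ in total. So we may take $L_{k+1}=h\Lambda+(1+h\Lambda)L_k$, which gives $L_k=(1+h\Lambda)^k-1\le L$.
\end{proof}

For a finitely valued random vector $Y$, let $Y^c$ be its \emph{comonotone version}. Its $i$th coordinate is the $\theta$-quantile of $Y_i$, where $\theta$ is one uniform variable. The same $\theta$ is used for all comonotone vectors below. A function is \emph{separable} if it has the form $\phi(y)=\sum_i\phi_i(y_i)$. The next lemma is classical \citep{lorentz,edmonds,bach}. We include the proof because the algorithm uses its construction.

\begin{lemma}\label{L:greedy}
Let $\Phi$ be submodular and let $Y$ be finitely valued.
\begin{enumerate}
\item[(i)] $\E\Phi(Y^c)\le\E\Phi(Y)$.
\item[(ii)] If $\Phi$ is finite and has a finite domain, there is a separable $\phi$ such that every value of $Y^c$ minimizes $\Phi-\phi$.
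\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\E\Phi(Y)<\infty$. Among the couplings of the marginals whose cost is at most $\E\Phi(Y)$, take one that maximizes the mean square of the sum of the coordinate ranks. If its support had incomparable points $y,y'$, moving equal mass from them to $y\wedge y'$ and $y\vee y'$ would increase that mean square without increasing the cost. So the support is a chain, and the coupling is comonotone.

(ii) Extend the values of $Y^c$ to a maximal chain $y^0<y^1<\cdots$. Each step raises one coordinate $i$ by one level. Give $\phi_i$ the same increment on that step as $\Phi$ has. Then $\Phi-\phi$ is submodular and constant on the chain. For any $y$, submodularity applied to $y\wedge y^{t+1}$ and $y^t$ shows that $(\Phi-\phi)(y\wedge y^t)$ is nondecreasing in $t$. Thus $(\Phi-\phi)(y)\ge(\Phi-\phi)(y^0)$.
\end{proof}

\subsection{A rearrangement inequality}

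The cost of holding a node's infection probability at a given level need not be submodular in the states of its neighbors. We therefore split the minimization in \eqref{E:scheme} into two parts, joined through the attack pressure on each node.

Encode the state and isolation level of node $i$ by $z_i\in\{-1\}\cup[\uz_i,1]$. Here $z_i=-1$ if the node is susceptible, and $z_i=\zeta_i$ if it is infected. Put
\[
\lambda_i(z)=\alpha_i+\sum_j\beta_{ji}z_j^+,\qquad
s_i(z)=\begin{cases}\lambda_i(z),&z_i=-1,\\ \infty,&z_i\ge0.\end{cases}
\]
The map $z\mapsto s(z)$ is nondecreasing. Define
\[
A_i(0,-1)=ha_0,\qquad A_i(1,\zeta)=h\big(a_0+\ell_i+c_i^I(\zeta)\big)\quad(\uz_i\le\zeta\le1),
\]
and $A_i=\infty$ elsewhere. For $p\in[0,1]$ and $s\in[0,\Lambda]$, define
\[
B_i(s,p)=\min\{hc_i(\eta):h\eta s\le p\},\qquad
B_i(\infty,p)=\min\{hc_i^M(\rho):1-h(\gamma_i+\rho)\le p\}.
\]
The minima are over the available actions, and $\min\emptyset=\infty$. Write $A(x,z)=\sum_iA_i(x_i,z_i)$ and $B(s,p)=\sum_iB_i(s_i,p_i)$. Since $Q_k$ is nondecreasing, \eqref{E:scheme} factors, for $k\le H$, as
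\begin{equation}\label{E:factor}
\begin{gathered}
F_k(s)=\min_p\{B(s,p)+Q_k(p)\},\qquad G_k(z)=F_k(s(z)),\\
W_{k+1}(x)=\min_z\{A(x,z)+G_k(z)\}.
\end{gathered}
\end{equation}
Equivalently, $F_k$ is a minimum over $(\eta,\rho)$ of functions that are affine in each finite $s_i$, with slope in $[0,Lh]$. Hence
\begin{equation}\label{E:concave}
F_k\text{ is concave, nondecreasing and $Lh$-Lipschitz in each }s_i\in[0,\Lambda].
\end{equation}
Assumption~\ref{A:GL} enters through the following lemma.

\begin{lemma}\label{L:monge}
The functions $A_i$ and $B_i$ are submodular.
\end{lemma}

\begin{proof}
The set on which $A_i$ is finite is a chain, which proves the first claim. For the second, let $s<s'$ and $p<p'$. We must show that
\[
B_i(s,p)+B_i(s',p')\le B_i(s,p')+B_i(s',p),
\]
and we may assume that the right side is finite.

Suppose first that $s=0$ or $s'=\infty$. In the latter case, finiteness forces $p\ge1-h\Lambda\ge hs$. In both cases $B_i(s,p)=B_i(s,p')=0$, and the inequality holds because $B_i$ is nonincreasing in $p$.

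Otherwise $0<s<s'\le\Lambda$ and $p>0$. On this range $B_i(s,p)=h\,g(\log p-\log(hs))$, where $g(y)=c_i(e^y\wedge1)$ for $y\ge\log\ue_i$ and $g(y)=\infty$ for smaller $y$. By Assumption~\ref{A:GL}, $g$ is convex. A convex function of a difference is submodular.
\end{proof}

Let $\Sigma\subset[0,\Lambda]\cup\{\infty\}$ be a finite set containing $0$ and $\infty$, and let $\phi$ be separable on $\Sigma^n$. On $[0,\Lambda]$, let $\phi_i^*$ be the least nondecreasing concave function that dominates $\phi_i$ at the finite points of $\Sigma$. Put $\phi_i^*(\infty)=\phi_i(\infty)$ and $\phi^*=\sum_i\phi_i^*$.

\begin{lemma}\label{L:envelope}
\begin{enumerate}
\item[(i)] For every $s$, $F_k(s)-\phi^*(s)\ge\min_{\Sigma^n}(F_k-\phi)$.
\item[(ii)] For every $i$, the function $z\mapsto\phi_i^*(s_i(z))$ is submodular.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For finite $s_i$ there is a random $S_i\in\Sigma\setminus\{\infty\}$ with $\E S_i\le s_i$ and $\E\phi_i(S_i)=\phi_i^*(s_i)$. Choose these variables independently, and put $S_i=\infty$ if $s_i=\infty$. By \eqref{E:concave} and Jensen's inequality in each coordinate, $F_k(s)\ge\E F_k(S)$. Hence $F_k(s)-\phi^*(s)\ge\E(F_k-\phi)(S)$.

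(ii) The function $\phi_i^*(\lambda_i(z))$ does not depend on $z_i$. It is nondecreasing, and it is submodular because it is a concave function of a sum of nondecreasing terms. The function in (ii) equals it when $z_i=-1$ and is constant otherwise. It therefore has decreasing differences in every pair of coordinates.
\end{proof}

\begin{proposition}\label{P:key}
For $k\le H$, the function $W_{k+1}$ is submodular. Moreover, for every state $x$ and every finitely valued random action $u$,
\begin{equation}\label{E:mix}
W_{k+1}(x)\le h\,\E f(x,u)+Q_k\big(\E\,p(x,u)\big).
\end{equation}
\end{proposition}

\begin{proof}
Assume inductively that $W_k$ is submodular. Then so is $Q_k$, and so is $F_k$ by Lemma~\ref{L:monge}. Let $(X,u)$ be any finitely valued random state-action pair, and put $P=p(X,u)$. We claim that
\begin{equation}\label{E:key}
\E W_{k+1}(X^c)\le h\,\E f(X,u)+\E Q_k(P^c).
\end{equation}
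Let $Z$ encode $(X,\zeta)$, and let $S=s(Z)$. Then $A(X,Z)+B(S,P)\le hf(X,u)$. Apply Lemma~\ref{L:greedy}(i) to each $A_i$ and $B_i$ in \eqref{E:factor}. This gives
\[
\E W_{k+1}(X^c)\le\E A(X,Z)+\E F_k(s(Z^c)),\qquad
\E F_k(S^c)\le\E B(S,P)+\E Q_k(P^c).
\]
It remains to show that $\E F_k(s(Z^c))\le\E F_k(S^c)$.

The vector $s(Z^c)$ is comonotone. Choose $\Sigma$ to contain all values of its coordinates. Take $\phi$ from Lemma~\ref{L:greedy}(ii) for this vector and the restriction of $F_k$ to $\Sigma^n$. With $\mu=\min_{\Sigma^n}(F_k-\phi)$,
\begin{align*}
\E F_k(s(Z^c))&=\mu+\E\phi(s(Z^c))\le\mu+\E\phi^*(s(Z^c))\\
&\le\mu+\E\phi^*(S)=\mu+\E\phi^*(S^c)\le\E F_k(S^c).
\end{align*}
The second inequality uses Lemmas~\ref{L:envelope}(ii) and~\ref{L:greedy}(i). The equality after it uses separability, and the last step uses Lemma~\ref{L:envelope}(i). This proves \eqref{E:key}.

Now take $X$ uniform on $\{x,x'\}$ and $u$ optimal at $X$. Then $X^c$ is uniform on $\{x\wedge x',x\vee x'\}$, and $\E Q_k(P^c)\le\E Q_k(P)$. So \eqref{E:key} shows that $W_{k+1}$ is submodular.

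Finally, take $X=x$ and compare $P^c$ with the independent coupling of its coordinates. Lemma~\ref{L:greedy}(i) and multilinearity give $\E Q_k(P^c)\le Q_k(\E P)$, which yields \eqref{E:mix}.
\end{proof}

\subsection{Return to continuous time}

A continuous-time planner can react to order $nh$ events within one step. Nevertheless, the error of the scheme per node is small uniformly in $n$.

\begin{proposition}\label{P:time}
\begin{enumerate}
\item[(i)] $W_H\le V+6\Lambda^2LThn$.
\item[(ii)] Suppose that at each multiple of $h$ an action $u$ is drawn from the current state $x$ and fresh randomness, and is held for time $h$. Suppose also that, for every $x$,
\begin{equation}\label{E:greedy}
\E\big[hf(x,u)+Q_H(p(x,u))\big]\le W_{H+1}(x)+\epsilon'hn .
\end{equation}
Then the resulting cost satisfies
\[
J\le W_H+\frac{2n}{\delta}\big(\epsilon'+3\Lambda^2Lh+\Lambda e^{-\delta T}\big).
\]
\end{enumerate}
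\end{proposition}

\begin{proof}
See Appendix~\ref{App:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:structure}]
Apply Proposition~\ref{P:time} with an exact minimizer, so that $\epsilon'=0$. Letting $h\to0$ and then $T\to\infty$ shows that $V$ is a limit of nondecreasing submodular functions. In particular, $D_iV$ is nonnegative and nonincreasing.

In \eqref{E:hjb}, $\rho_i$ minimizes $c_i^M(\rho)-\rho D_iV(x)$. The least minimizer is nondecreasing in $D_iV(x)$, and hence nonincreasing in $x$.

For the other controls, put $d_i(x)=(1-x_i)D_iV(x)$, which is nonnegative and nonincreasing. Put $\Psi_i(y)=\min_\eta\{c_i(\eta)+\eta y\}$, which is concave and vanishes at $0$. For $d\ge0$ and $\lambda\in[0,\Lambda]$,
\[
\Psi_i(\lambda d)=\min_{0\le q\le\Lambda}\{h^{-1}B_i(\lambda,hq)+qd\}.
\]
The expression in braces is submodular in $(\lambda,q,-d)$. Hence $\Psi_i(\lambda d)$ is submodular in $(\lambda,-d)$, and the least minimizer $q$ is nondecreasing in $(\lambda,-d)$. This least minimizer equals $\eta\lambda$ for an optimal $\eta$.

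The isolation levels are found by minimizing
\[
\Phi(x,z)=h^{-1}A(x,z)+\sum_i\Psi_i\big(\lambda_i(z)d_i(x)\big)
\]
over $z$. The sum is submodular in $z$, by concavity, and has decreasing differences in $(x,z)$. Together with Lemma~\ref{L:monge}, this gives
\[
\Phi(x,z\wedge z')+\Phi(x',z\vee z')\le\Phi(x,z)+\Phi(x',z')\qquad\text{for }x\le x'.
\]
So the minimizers at each $x$ form a compact lattice, and its least element $z(x)$ is nondecreasing in $x$. Since $\lambda_i(z(x))$ is nondecreasing and $d_i(x)$ is nonincreasing, the corresponding least $q$ is nondecreasing as well.
\end{proof}

\section{Decentralized algorithm, lower bounds and examples}\label{S:alg}

\subsection{Policy improvement algorithm}

We now drop Assumption~\ref{A:GL} and assume only that every $\ue_i$ is positive. Each node first replaces $c_i$ by $\check c_i$. All objects from Section~\ref{S:hjb} refer to this modified network, which satisfies Assumption~\ref{A:GL}.

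The algorithm never stores a value function. It computes separable approximations to $Q_k,F_k,G_k,W_k$, and each node holds only its own term. Fix an integer $m\ge1$, put $K=100m^6$, and use the grids
\[
\mathcal P=\{0,\tfrac1m,\dots,1\},\qquad \Sigma=\Lambda\mathcal P\cup\{\infty\},\qquad
\mathcal Z_i=\{-1\}\cup(\mathcal P\cap[\uz_i,1])
\]
for $p_i$, $s_i$ and $z_i$, respectively. Write $\lfloor s\rfloor$ for rounding down to $\Sigma$.

In every routine, node $i$ supplies a distribution $\nu_i$ on the relevant finite set and receives a function on that set. We write $Y^\nu$ for the comonotone vector with marginals $\nu=(\nu_i)$. Every call uses fresh randomness, extracted from the seeds.

\begin{algorithm}[Decentralized policy improvement]\label{Alg}
\leavevmode
\begin{description}
\item[$\mathsf{Improve}(C,\mathsf R,\nu)$.] For $t=1,\dots,K$, node $i$ forms the distribution
\[
\varpi_i^t(y\mid s)\ \propto\ \exp\Big(-\frac1{50Lm^4}\sum_{r<t}\big[C_i(s,y)+\psi_i^r(y)\big]\Big)
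\]
on the grid points $y$ with $C_i(s,y)<\infty$. It sets $\mu_i^t=\sum_s\nu_i(s)\varpi_i^t(\cdot\mid s)$. The nodes run $\mathsf R(\mu^t)$ and obtain $\psi^t$. After the loop, node $i$ returns
\[
\phi_i(s)=\min_y\Big\{C_i(s,y)+\frac1K\sum_t\psi_i^t(y)\Big\}.
\]
To \emph{sample} from a run, use the public seed to draw a uniform index $t$ and a uniform $\theta$, and output $Y^{\mu^t}$.

\item[$\mathsf W_0(\nu)$.] Return the zero function.

\item[$\mathsf Q_k(\nu)$.] Repeat the following $K$ times. Node $i$ draws a uniform $\xi_i$. The nodes run $\mathsf W_k$ on the Bernoulli laws with means $\nu_i([\xi_i,1])$ and obtain functions $x_i\mapsto g_ix_i$. Return the average of the $K$ functions $p\mapsto e^{-\delta h}g_i\mathbf 1\{\xi_i\le p\}$.

\item[$\mathsf F_k(\nu)$.] Return $\mathsf{Improve}(B,\mathsf Q_k,\nu)$.

\item[$\mathsf G_k(\nu)$.] Each node sends $\nu_i$ to its neighbors. The nodes run $\mathsf F_k$ on the laws of $\lfloor s_i(Y^\nu)\rfloor$ and obtain $\phi$. Node $i$ applies the construction of Lemma~\ref{L:greedy}(ii) to $z\mapsto\phi_i^*(s_i(z))$ and $Y^\nu$. This involves only its own and its neighbors' coordinates, and ties are broken by the private seeds. The result is a separable function $\chi^i=\sum_j\chi^i_j(z_j)$. Node $i$ sends $\chi_j^i$ to node $j$, and node $j$ returns $\sum_i\chi^i_j$.

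\item[$\mathsf W_{k+1}(\nu)$.] Let $\phi=\mathsf{Improve}(A,\mathsf G_k,\nu)$. Return $x_i\mapsto g_ix_i$, where $g_i$ is the point of $[0,L]$ nearest to $\phi_i(1)-\phi_i(0)$.

\item[Decision.] At each multiple of $h$, let $x$ be the current state.
\begin{enumerate}
\item Sample $z$ from $\mathsf{Improve}(A,\mathsf G_H,\cdot)$, run on the point masses at $x_i$.
\item Exchange $z$ with the neighbors. Sample $p$ from $\mathsf{Improve}(B,\mathsf Q_H,\cdot)$, run on the point masses at $s_i(z)$.
\item An infected node takes $\zeta_i=z_i$. Every node takes an action attaining $B_i(s_i(z),p_i)$, and sets its unused components to no effort. The action is held for time $h$.
\end{enumerate}
\end{description}
\end{algorithm}

Communication is treated as instantaneous. In the operation count, real arithmetic, exponentials, uniform draws and evaluations of $\check c_i,c_i^I,c_i^M$ have unit cost.

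\begin{theorem}\label{T:upper}
Fix $\Lambda,\delta,a_0$ and $\epsilon\in(0,1)$. There are $h,H,m$, depending only on these four numbers, with the following property. On every network satisfying Assumption~\ref{A:basic} with all $\ue_i>0$, the policy $\pi$ of Algorithm~\ref{Alg} satisfies
\[
J(x;\pi)\le(1+\epsilon)\,\max_i\kappa(c_i)\;V(x)\qquad\text{for every }x .
\]
Each decision uses at most $R=\exp(\mathrm{poly}(1/\epsilon))$ rounds of communication between neighbors, so $\pi$ is $R$-local. On a network with $n'$ links, it uses at most $\exp(\mathrm{poly}(1/\epsilon))\,(n+n')\log(n+1)$ operations. The polynomials depend only on $\Lambda,\delta,a_0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{App:alg}. The main point is that the errors of the routines add up across stages without being amplified.
\end{proof}

\subsection{A matching lower bound}

We first record that the cost of a local policy is determined locally.

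\begin{lemma}\label{L:local}
Fix $\Lambda,\delta,R$, a degree bound and $\epsilon>0$. There is an $R'$ with the following property. Suppose two nodes, possibly in different networks obeying these bounds, have isomorphic balls of radius $R'$, including data and initial states. Then their expected discounted costs under any $R$-local policy differ by at most $\epsilon$.
\end{lemma}

\begin{proof}
Choose $T'$ with $\Lambda e^{-\delta T'}/\delta\le\epsilon/2$. Give each node a Poisson clock of rate $\Lambda$ with uniform marks. Let the node flip at a ring if the mark is below $q_i/\Lambda$. Use the same clocks, marks and seeds on the two balls.

Apart from its time, its mark and the public seed, the outcome of a ring depends only on data, seeds and earlier history within distance $R+1$. Let $R'=l(R+1)$, and suppose the running costs of the two roots differ before time $T'$. Tracing the discrepancy backward gives $l$ rings at decreasing times in $[0,T']$. The first is within distance $R+1$ of the root, and each later one is within distance $R+1$ of its predecessor.

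If $b$ bounds the size of a ball of radius $R+1$, the expected number of such sequences is at most $(b\Lambda T')^l/l!$. For large $l$ this is below $\epsilon\delta/(2\Lambda)$, which proves the lemma.
\end{proof}

\begin{theorem}\label{T:lower}
Fix costs $c,c^I,c^M$ as in Assumption~\ref{A:basic}, with $\uz>0$, and fix $\gamma>0$. For every $\kappa'<\kappa(c)$ there are constants $\Lambda,\delta,a_0$ and a family of directed networks of bounded degree with the following properties. All nodes have identical parameters, including the given costs and recovery rate. Every local policy $\pi$ satisfies
\[
J(\mathbf 1;\pi)\ge\kappa'\,V(\mathbf 1)
\]
on all sufficiently large members of the family, where $\mathbf 1$ is the fully infected state.
\end{theorem}

\begin{proof}
We may assume $\kappa'\ge1$.

\emph{Step 1: protection levels.} There are $\eta_0\in(\ue,1)$, an integer $k\ge2$ and levels $\eta^{(1)},\dots,\eta^{(k)}\in[\ue,1]$ such that
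\begin{equation}\label{E:levels}
\prod_{l=1}^k\eta^{(l)}<\eta_0^k,\qquad c(\eta_0)>\kappa'\bar c,\qquad\text{where }\ \bar c=\frac1k\sum_{l=1}^kc(\eta^{(l)}).
\end{equation}
If $\ue>0$, choose $\eta$ with $c(\eta)>\kappa'\check c(\eta)$. This point is interior. The value $\check c(\eta)$ is a weighted average of $c$ at two points whose weighted geometric mean is $\eta$. Take $\eta_0$ slightly above $\eta$, and approximate the weights by rationals. If $\ue=0$, choose $\eta_0>0$ with $c(\eta_0)>0$. Take one level equal to $0$, the others equal to $1$, and $k$ large.

Let $-\sigma\le0$ be a subgradient of $c$ at $\eta_0$, and take the infection loss to be $\ell=c(\eta_0)+\sigma\eta_0$. Then
\begin{equation}\label{E:tangent}
c(\eta)\ge\ell-\sigma\eta\qquad\text{for all }\eta .
\end{equation}
For a small $\varepsilon>0$, set
\[
\bar\gamma=\gamma+\bar\rho,\quad b=\bar\gamma/\eta_0,\quad \beta=b/\uz,\quad \alpha=b\varepsilon,\quad
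\delta=a_0=\varepsilon,\quad \Delta=\lceil\varepsilon^{-4}\rceil .
\]

\emph{Step 2: two networks.} Let $\omega_1,\dots,\omega_\Delta$ be permutations of $\{1,\dots,N\}$, and put $\beta_{ij}=\frac\beta\Delta\#\{r:\omega_r(i)=j\}$. The \emph{mixed network} has $N$ nodes and these rates, with loops deleted. The \emph{layered network} has nodes $(i,l)$ with $l\in\mathbb Z/k\mathbb Z$, and $(i,l)$ transmits to $(j,l+1)$ at rate $\beta_{ij}$. Both have degrees at most $2\Delta$. Both satisfy Assumption~\ref{A:basic} with a $\Lambda$ independent of $N$.

Write $\bar x,\bar w$ for coordinate averages. We choose the permutations so that
\begin{equation}\label{E:mixing}
\frac1{\Delta N}\sum_{r,i}x_iw_{\omega_r(i)}\ge\bar x\,\bar w-\varepsilon^2
\qquad\text{for all }x\in\{0,1\}^N,\ w\in[0,1]^N .
\end{equation}
By linearity it suffices to consider $w\in\{0,1\}^N$. For independent uniform permutations, the sum consists of $\Delta$ independent hypergeometric variables. Each such variable $Y$ satisfies $\E e^{t(Y-\E Y)}\le e^{t^2N/8}$ \citep{hoeffding}. So \eqref{E:mixing} fails with probability at most $4^Ne^{-2\varepsilon^4\Delta N}$, which tends to $0$.

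For each fixed radius, the ball around a given node of the permutation multigraph contains a cycle with probability $O(1/N)$. We can therefore also arrange that, for every fixed radius, all but $o(N)$ of these balls are trees. If the ball around $i$ is a tree, then the ball around each $(i,l)$ in the layered network is the same tree. By Lemma~\ref{L:local}, every local policy satisfies
\begin{equation}\label{E:same}
\frac{J_{\rm lay}(\mathbf 1;\pi)}{kN}=\frac{J_{\rm mix}(\mathbf 1;\pi)}{N}+o(1)\qquad(N\to\infty).
\end{equation}

\emph{Step 3: the mixed network is expensive under every control.} Put $w_j=(1-x_j)\eta_j$. Since $x_iw_i=0$, loops contribute nothing to \eqref{E:mixing}. The total infection rate is therefore at least $Nb[\bar w(\bar x+\varepsilon)-\varepsilon^2]$. The total recovery rate is at most $N\bar\gamma\bar x$.

Let $v(x)=(\sigma/b)\log(\bar x+\varepsilon)$. Taylor's formula and \eqref{E:tangent} give, uniformly in $x$ and $u$,
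\[
\mathcal L^uv\ge\sigma(\bar w-\varepsilon-\eta_0)-O(1/N),\qquad f/N\ge\ell-\sigma\bar w .
\]
Thus $f/N+\mathcal L^uv\ge c(\eta_0)-\sigma\varepsilon-O(1/N)$. The function $v$ is largest at $\mathbf 1$, so Dynkin's formula gives $\E_{\mathbf 1}\int_0^\infty e^{-\delta t}\mathcal L^{u_t}v(X_t)\dd t\le0$. Hence
\begin{equation}\label{E:no}
\delta V_{\rm mix}(\mathbf 1)/N\ge c(\eta_0)-\sigma\varepsilon-O(1/N).
\end{equation}

\emph{Step 4: the layered network is cheap.} Use the constant action $(\eta^{(l)},\uz,\bar\rho)$ in layer $l$. The expected infected fraction $m_l(t)$ of that layer satisfies
\[
m_l'\le b\,\eta^{(l)}(\varepsilon+m_{l-1})-\bar\gamma m_l .
\]
Put $\hat m_l=\delta\int_0^\infty e^{-\delta t}m_l(t)\dd t$. Integrating, and using $m_l(0)=1$ and $\delta=\varepsilon$, we obtain
\[
\hat m_l\le\frac{\eta^{(l)}}{\eta_0}\,\hat m_{l-1}+\frac{(1+b)\varepsilon}{\bar\gamma}.
\]
Going once around the cycle and using \eqref{E:levels} gives $\hat m_l\le C\varepsilon$. Therefore
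\begin{equation}\label{E:yes}
\delta V_{\rm lay}(\mathbf 1)/(kN)\le\bar c+C'\varepsilon,
\end{equation}
where $C$ and $C'$ do not depend on $\varepsilon$ or $N$.

Choose $\varepsilon$ so that $c(\eta_0)-\sigma\varepsilon>\kappa'(\bar c+C'\varepsilon)$. By \eqref{E:same}, \eqref{E:no} and \eqref{E:yes}, the layered networks form the required family.
\end{proof}

A central planner can make some layers carry most of the protection for all the others. Local nodes cannot agree on the layers. Combining Theorems~\ref{T:upper} and~\ref{T:lower} gives our main result.

\begin{corollary}\label{C:price}
For every self-protection cost $c$ allowed by Assumption~\ref{A:basic},
\[
\Pi(c)=\kappa(c).
\]
\end{corollary}

The same constant describes how well an insurer can infer the optimal cost by sampling neighborhoods. A sequence of networks with initial states \emph{converges locally} if, for every radius, the empirical distribution of rooted balls, including data and states, converges.

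\begin{corollary}\label{C:limit}
Consider a locally convergent sequence of networks with bounded degrees, common constants $\Lambda,\delta,a_0$, and node and link data from a finite list. Suppose $\kappa(c_i)\le\kappa<\infty$ at every node. Then
\[
\limsup V/n\le\kappa\,\liminf V/n .
\]
In particular, $V/n$ converges if $\kappa=1$. For networks with common self-protection cost $c$, the factor $\kappa(c)$ cannot be reduced.
\end{corollary}

\begin{proof}
By Lemma~\ref{L:local}, $J/n$ converges for the policy of Theorem~\ref{T:upper}. Since $V\le J\le(1+\epsilon)\kappa V$, the inequality follows on letting $\epsilon\to0$. For the last claim, alternate the mixed and layered networks and use \eqref{E:no} and \eqref{E:yes}.
\end{proof}

\subsection{Computational hardness}

When $\kappa>1$, full information does not remove the difficulty.

\begin{theorem}\label{T:hard}
Let $c$ be a self-protection cost allowed by Assumption~\ref{A:basic}, with $\kappa(c)>1$. There are constants $\Lambda,\delta,a_0$ and $\epsilon_0>0$ for which it is NP-hard to approximate $V(x)$ within a factor $1+\epsilon_0$. This holds on directed networks of degree at most $6$ with two fixed node types. One type has self-protection cost $c$, and the other has no self-protection.
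\end{theorem}

\begin{proof}
See Appendix~\ref{App:hard}.
\end{proof}

\subsection{Examples}

\begin{example}[Gordon--Loeb costs]
The power and exponential breach functions of \citet{gl} correspond to $c(\eta)=a(\eta^{-b}-1)$ and $c(\eta)=a\log(1/\eta)$, with $a,b>0$. Both are convex in $\log\eta$. Hence $\Pi(c)=1$ for every $\ue>0$, and Theorem~\ref{T:structure} applies.
\end{example}

\begin{example}[Linear costs are the worst]\label{X:linear}
For $0<\ue<1$, every admissible $c$ satisfies
\begin{equation}\label{E:worst}
\kappa(c)\le\frac{\log(1/\ue)}{1-\ue},
\end{equation}
with equality for $c(\eta)=1-\eta$. Indeed, $c$ is a nonnegative mixture of the functions $(t-\eta)^+$ with $t\in(\ue,1]$. The envelope of one such function is
\[
\frac{t-\ue}{\log(t/\ue)}\log^+\frac t\eta\ \ge\ \frac{1-\ue/t}{\log(t/\ue)}\,(t-\eta)^+\ \ge\ \frac{1-\ue}{\log(1/\ue)}\,(t-\eta)^+ .
\]
The mixture of these envelopes lies below $\check c$, which proves \eqref{E:worst}. For the linear cost, take $t=1$ and let $\eta\uparrow1$.
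\end{example}

\begin{example}[The quadratic cost]
Let $c(\eta)=a_m^S(1-\eta)^2$, as in \citet{na}. Its second derivative in $\log\eta$ is $2a_m^S\eta(2\eta-1)$. Therefore
\[
\Pi(c)=1\quad\text{if and only if}\quad\ue\ge\tfrac12 .
\]
For $0<\ue<1/2$, Theorem~\ref{T:hard} applies, and
\[
0.4\log(1/\ue)\le\Pi(c)\le2\log(1/\ue).
\]
The upper bound follows from \eqref{E:worst}. The lower bound is trivial for $\ue>0.3$. For smaller $\ue$, evaluate the chord bound $\check c(\eta)\le a_m^S\log(1/\eta)/\log(1/\ue)$ at $\eta=0.3$. On the full range $\eta\in[0,1]$ used by \citet{na}, we have $\Pi(c)=\infty$.
\end{example}

\section{Conclusion and future outlook}\label{S:end}

For discounted SIS control on directed networks with bounded rates, the worst-case loss from local decisions is determined by the self-protection cost alone. It equals the largest ratio between that cost and its convex envelope in logarithmic coordinates. Under the Gordon--Loeb log-convexity condition, local policies are near-optimal at any fixed contagion strength and discount rate. When the condition fails, local policies lose the factor $\kappa$ in the worst case, and accurate centralized computation is NP-hard.

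Several questions remain. Our bound on the number of rounds is independent of the network, but it is too large for practical use, and a bound polynomial in $1/\epsilon$ would be valuable. Theorem~\ref{T:hard} gives only some constant above one, and we do not know whether a centralized polynomial-time algorithm can beat $\kappa$. Our lower bound uses directed links, so the exact price on undirected networks is open. We also do not treat long-run average costs or a common Brownian perturbation of the contagion rates.

\appendix

\section{Proof of Proposition~\ref{P:time}}\label{App:time}

Let $|\cdot|$ be the $\ell^1$ norm, and let $\oplus$ be coordinatewise addition modulo $2$. By Assumption~\ref{A:basic},
\begin{equation}\label{E:lipq}
\sum_i|q_i(x,u)-q_i(x',u)|\le2\Lambda|x-x'|,\qquad |f(x,u)-f(x',u)|\le\Lambda|x-x'| .
\end{equation}
A Poisson variable of mean $\tau$ is odd with probability
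\begin{equation}\label{E:odd}
\tfrac12(1-e^{-2\tau})\in[\tau-\tau^2,\tau].
\end{equation}

(i) The idea is to run the Poisson clocks slightly ahead, so that the discrete-time controller already knows the next actions of the continuous-time controller. Let $u_t=u^*(X_t)$ for an optimal feedback $u^*$. Represent the process by independent unit Poisson processes:
\[
X_{t,i}=x_i\oplus N_i(\tau_i(t)),\qquad \tau_i(t)=\int_0^tq_i(X_r,u_r)\dd r .
\]
Write $\tau_i=\tau_i(h)$, so that $\tau_i\le\Lambda h$. We use the strong Markov property of this representation \citep[Chapter~6]{ek}. It says that the processes $N_i(\tau_i+\cdot)-N_i(\tau_i)$ are independent unit Poisson processes, independent of $(X_t)_{t\le h}$.

Define $\overline W_k(x)=\E W_k(x\oplus M)$, where the $M_i$ are independent Poisson variables of mean $\Lambda h$. Put
\[
Y_i=x_i\oplus N_i(\Lambda h),\qquad Y_i'=x_i\oplus N_i(\Lambda h+\tau_i).
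\]
Then $\E W_{k+1}(Y)=\overline W_{k+1}(x)$. The strong Markov property gives $\E W_k(Y')=\E\overline W_k(X_h)$.

Let $\mathcal G=\sigma(N_i(r):r\le\Lambda h,\ i\le n)$. The vector $Y$, the path $(X_t,u_t)_{t\le h}$ and all the $\tau_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the coordinates of $Y'$ are independent, and $Y_i'\ne Y_i$ with probability $\frac12(1-e^{-2\tau_i})$. With $P'=\E[Y'\mid\mathcal G]$, it follows that
\[
e^{-\delta h}\,\E[W_k(Y')\mid\mathcal G]=Q_k(P').
\]

Now apply \eqref{E:mix} at the state $Y$ to the action $u_t$, with $t$ uniform on $[0,h]$. We obtain
\[
W_{k+1}(Y)\le\int_0^hf(Y,u_t)\dd t+Q_k(\bar P),\qquad \bar P=\frac1h\int_0^hp(Y,u_t)\dd t .
\]
For $t\le h$ we have $|Y-X_t|\le\sum_iN_i(\Lambda h)$, which has mean $\Lambda hn$. By \eqref{E:lipq} and \eqref{E:odd}, $\E|\bar P-P'|\le3\Lambda^2h^2n$. Replacing $f(Y,u_t)$ by $f(X_t,u_t)$ changes the expected integral by at most $\Lambda^2h^2n$. Lemma~\ref{L:lip} therefore gives
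\[
\overline W_{k+1}(x)\le\E_x\Big[\int_0^hf(X_t,u_t)\dd t+e^{-\delta h}\,\overline W_k(X_h)\Big]+4\Lambda^2Lh^2n .
\]
Iterate this $H$ times. Replacing the stepwise discount by $e^{-\delta t}$ costs at most $\delta h\cdot\Lambda Tn$. Also $|W_H-\overline W_H|\le L\Lambda hn$. The total error is at most $6\Lambda^2LThn$.

(ii) Hold an action $u$ on $[0,h]$. By thinning common clocks, couple $X$ with a process $X^0$ whose coordinates flip independently at the frozen rates $q_i(x,u)$. Since $\E|X_t-x|\le\Lambda tn$, \eqref{E:lipq} gives
\[
\E|X_h-X_h^0|\le\Lambda^2h^2n,\qquad \E\int_0^hf(X_t,u)\dd t\le hf(x,u)+\Lambda^2h^2n .
\]
By \eqref{E:odd}, $|\E X_h^0-p(x,u)|\le\Lambda^2h^2n$. Hence
\[
\E\Big[\int_0^he^{-\delta t}f(X_t,u)\dd t+e^{-\delta h}W_H(X_h)\Big]\le hf(x,u)+Q_H(p(x,u))+3\Lambda^2Lh^2n .
\]
The recursion \eqref{E:scheme} is a contraction with factor $e^{-\delta h}$, and $0\le W_1\le\Lambda hn$. So $W_{H+1}\le W_H+\Lambda e^{-\delta T}hn$. By \eqref{E:greedy}, the mean of the right side above is at most
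\[
W_H(x)+hn\big(\epsilon'+3\Lambda^2Lh+\Lambda e^{-\delta T}\big).
\]
Iterating over all steps and using $1-e^{-\delta h}\ge\delta h/2$ proves (ii). \qed

\section{Convergence of the policy improvement algorithm}\label{App:alg}

\subsection{Preliminary lemmas}

Let $\Phi$ be a finite function on a finite product of ordered sets, and let $\phi$ be separable. Put
\[
\gap(\Phi,\nu,\phi)=\E_\theta(\Phi-\phi)(Y^\nu)-\min(\Phi-\phi)\ge0 .
\]
The gap is convex in $\Phi-\phi$. Adding a function to $\Phi-\phi$ changes the gap by at most the oscillation of that function, meaning its maximum minus its minimum. A routine has \emph{error $e$ for $\Phi$} if, for every input $\nu$, its output has expected gap at most $en$.

We use the regret bound for exponential weights \citep[Theorem~2.2]{cbl}. Consider $M$ actions, a learning rate $\tau$, and any sequence of $K$ loss functions, each of oscillation at most $\Omega$. The average loss of the weighted mixtures exceeds that of the best fixed action by at most
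\[
\frac{\log M}{\tau K}+\frac{\tau\Omega^2}{8}.
\]
For $M\le m+2$, $\Omega=5Lm$, $K=100m^6$ and $\tau=1/(50Lm^4)$, this is at most $L/m$.

\begin{lemma}\label{L:improve}
Let $C$ be $A$ or $B$. Suppose that $\mathsf R$ has error $e$ for $\Phi$, and that each component of its output has oscillation at most $4Lm$. Put
\[
\Phi^\circ(s)=\min_{y\text{ in the grid}}\{C(s,y)+\Phi(y)\}.
\]
Then $\mathsf{Improve}(C,\mathsf R,\cdot)$ has error $e+L/m$ for $\Phi^\circ$. If it is run on the point masses at $s$, which need not lie on a grid, its sample $y$ satisfies
\[
\E[C(s,y)+\Phi(y)]\le\Phi^\circ(s)+(e+L/m)n .
\]
\end{lemma}

\begin{proof}
For each $s_i$, some grid point $y_i$ has $C_i(s_i,y_i)<\infty$, and all finite values of $C_i$ lie in $[0,1]$. So the regret bound applies to every node $i$ and every value $s_i$.

Let $\mathcal C_t=\E_\theta[C(Y^\nu,Y^{\mu^t})+\Phi(Y^{\mu^t})]$ and $\mathrm g_t=\gap(\Phi,\mu^t,\psi^t)$. By Lemmas~\ref{L:monge} and~\ref{L:greedy}(i),
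\[
\mathcal C_t\le\sum_i\sum_{s,y}\nu_i(s)\varpi_i^t(y\mid s)\big[C_i(s,y)+\psi_i^t(y)\big]+\min(\Phi-\psi^t)+\mathrm g_t .
\]
Let $\bar\psi=K^{-1}\sum_t\psi^t$. Averaging over $t$ and using the regret bound gives
\[
\E_\theta\Phi^\circ(Y^\nu)\le\frac1K\sum_t\mathcal C_t\le\E_\theta\phi(Y^\nu)+\min(\Phi-\bar\psi)+\frac{Ln}m+\frac1K\sum_t\mathrm g_t .
\]
By the definition of $\phi$, we have $\min(\Phi-\bar\psi)\le\Phi^\circ(s)-\phi(s)$ for every $s$. Each call uses fresh randomness, so $\E\mathrm g_t\le en$. The two outer terms of the display now give the first claim. The middle term is the conditional mean cost of the sample, which gives the second.
\end{proof}

\begin{lemma}\label{L:errors}
Let $e_k=6kL/m$. For $k\le H$, the routines $\mathsf Q_k,\mathsf F_k,\mathsf G_k,\mathsf W_{k+1}$ have errors
\[
e_k+L/m,\qquad e_k+3L/m,\qquad e_k+4L/m,\qquad e_{k+1}
\]
for $Q_k,F_k,G_k,W_{k+1}$ on their grids, respectively. The output components of $\mathsf Q_k$ and $\mathsf G_k$ have oscillation at most $4Lm$.
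\end{lemma}

\begin{proof}
The routine $\mathsf W_0$ has error $0$. Assume that $\mathsf W_k$ has error $e_k$.

\emph{The routine $\mathsf Q_k$.} For fixed $\xi$, the map $p\mapsto(\mathbf 1\{\xi_i\le p_i\})_i$ sends comonotone vectors to comonotone vectors. So the function $\psi$ from one repetition has expected gap at most $e_kn$ for
\[
p\mapsto e^{-\delta h}W_k\big((\mathbf 1\{\xi_i\le p_i\})_i\big).
\]
Averaging over $\xi$ and using convexity gives $\gap(Q_k,\nu,\E\psi)\le e_kn$. The values of $\psi_i$ lie in $[0,L]$. The average $\bar\psi$ of $K$ independent repetitions therefore satisfies
\[
2\,\E\max_{p\in\mathcal P}|\bar\psi_i(p)-\E\psi_i(p)|\le L\sqrt{(m+1)/K}\le L/m .
\]
So $\mathsf Q_k$ has error $e_k+L/m$.

\emph{The routine $\mathsf F_k$.} Rounding $p$ up to the grid does not increase $B$, and it increases $Q_k$ by at most $Ln/m$. So the grid minimum lies between $F_k$ and $F_k+Ln/m$. Lemma~\ref{L:improve} gives the error $e_k+3L/m$. The outputs take values in $[0,L+1]$.

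\emph{The routine $\mathsf G_k$.} Let $Z=Y^\nu$ and $\chi=\sum_i\chi^i$. Every value of $Z$ minimizes each function $\phi_i^*(s_i(z))-\chi^i(z)$. Together with Lemma~\ref{L:envelope}(i), this gives
\[
\min(G_k-\chi)\ge\min_{\Sigma^n}(F_k-\phi)+\E_\theta\big[\phi^*(s(Z))-\chi(Z)\big].
\]
Consequently,
\[
\gap(G_k,\nu,\chi)\le\E_\theta(F_k-\phi^*)(s(Z))-\min_{\Sigma^n}(F_k-\phi).
\]
By \eqref{E:concave}, $F_k(s)\le F_k(\lfloor s\rfloor)+Ln/m$. Also $\phi^*(s)\ge\phi(\lfloor s\rfloor)$, and $\lfloor s(Z)\rfloor$ is comonotone. So the gap exceeds that of the call to $\mathsf F_k$ by at most $Ln/m$.

Next we bound the oscillations. On $[0,\Lambda]$, the slope of $\phi_i^*$ is at most $(L+1)m/\Lambda$. Thus $\chi^i_j$ has oscillation at most $\beta_{ji}(L+1)m/\Lambda$ for $j\ne i$, and $\chi_i^i$ has oscillation at most $L+1$. The output at node $j$ has oscillation at most $(L+1)(m+1)\le4Lm$.

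\emph{The routine $\mathsf W_{k+1}$.} Rounding the isolation levels up to the grid does not increase $A$. By \eqref{E:concave}, it increases $G_k$ by at most $Lh\Lambda n/m\le Ln/m$. So Lemma~\ref{L:improve} gives the error $e_k+6L/m=e_{k+1}$ before the slopes are projected onto $[0,L]$.

It remains to check that projection does not increase the gap. Consider one coordinate at a time, and recall that $0\le D_iW_{k+1}\le L$. If $g_i>L$, the minimum of $W_{k+1}(x)-g\cdot x$ is attained with $x_i=1$ both before and after projection. The minimum then rises by $g_i-L$, while the mean rises by at most that amount. If $g_i<0$, the minimum is attained with $x_i=0$ both times. It is unchanged, and the mean does not rise.
\end{proof}

\subsection{Proof of Theorem~\ref{T:upper}}

Let $\check f,\check J,\check V$ refer to the modified costs $\check c_i$. By Lemmas~\ref{L:improve} and~\ref{L:errors} and the rounding bounds above, the two samples in a decision satisfy
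\begin{align*}
\E[A(x,z)+G_H(z)]&\le W_{H+1}(x)+(e_H+6L/m)n,\\
\E[B(s(z),p)+Q_H(p)\mid z]&\le G_H(z)+(e_H+3L/m)n .
\end{align*}
The chosen action has $h\check f(x,u)=A(x,z)+B(s(z),p)$ and $p(x,u)\le p$. So \eqref{E:greedy} holds with $\epsilon'=12(H+1)L/(mh)$. Proposition~\ref{P:time} gives
\[
\frac\delta n(\check J-\check V)\le2\Lambda e^{-\delta T}+6\Lambda^2L(1+\delta T)h+\frac{24(H+1)L}{mh}.
\]
Choose $T$, then $h$, then $m$ so that each term is at most $\epsilon a_0/3$. We can take $T=O(1+\log(1/\epsilon))$. Then $L$, $1/h$, $H$ and $m$ are polynomial in $1/\epsilon$.

Since $\check V\ge a_0n/\delta$, we get $\check J\le(1+\epsilon)\check V$. With $\kappa=\max_i\kappa(c_i)$, we have $\check f\le f\le\kappa\check f$, and the two problems have the same dynamics. Hence
\[
J\le\kappa\check J\le(1+\epsilon)\kappa\check V\le(1+\epsilon)\kappa V .
\]

If $\mathsf W_k$ uses $R_k$ rounds, then $R_0=0$ and $R_{k+1}=2K+K^3R_k$. A decision uses at most $2R_{H+1}\le2(2K)^{3H+3}$ rounds, which is $\exp(\mathrm{poly}(1/\epsilon))$. The total number of calls obeys a bound of the same form. Apart from its subcalls, each call processes tables of size polynomial in $m$ and sorts the quantile breakpoints in each neighborhood. This takes $\mathrm{poly}(m)\,(n+n')\log(n+1)$ operations. \qed

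\section{Proof of Theorem~\ref{T:hard}}\label{App:hard}

Maximum cut is APX-hard on cubic graphs \citep{ak}. The maximum cut of a cubic graph on $N$ vertices is at least $3N/4$. So there is an $\epsilon_1>0$ for which it is NP-hard to estimate that maximum within $\epsilon_1N$.

\emph{Step 1: a reward for disagreement.} Put $\Psi(y)=\min_\eta\{c(\eta)+\eta y\}$. Since $\kappa(c)>1$, the function $c(e^y)$ is not convex. This includes the case $\ue=0$, where it is bounded, nonincreasing and nonconstant on $(-\infty,0]$. Its right derivative $\eta c_+'(\eta)$ is therefore not nondecreasing. Hence there are interior points $\eta_2<\eta_1$ such that the numbers $\sigma_l=-c_+'(\eta_l)$ satisfy
\[
\eta_1\sigma_1>\eta_2\sigma_2,\qquad 0<\sigma_1\le\sigma_2 .
\]
By convexity of $c$, the level $\eta_l$ attains $\Psi(\sigma_l)$. So $\Psi(y)\le\Psi(\sigma_l)+\eta_l(y-\sigma_l)$ for all $y$.

Choose $r$ with $1<r<\eta_1\sigma_1/(\eta_2\sigma_2)$. Put $d_1=\sigma_1/r$ and $d_0=\sigma_2$, so that $d_1<d_0$. For $i,j\in\{0,1\}$ let $\Gamma(i,j)=\Psi(r^id_j)$. Then
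\[
\Theta:=\Gamma(1,1)-\Gamma(0,1)-\Gamma(1,0)+\Gamma(0,0)\ge(r-1)\Big(\frac{\eta_1\sigma_1}r-\eta_2\sigma_2\Big)>0 .
\]
Put $w_1=3(\Gamma(1,1)-\Gamma(0,0))$. Summing over the $3N$ ordered pairs $(a,b)$ of adjacent vertices of a cubic graph gives
\begin{equation}\label{E:cut}
\sum_{(a,b)}\Gamma(x_a,x_b)=3N\Gamma(0,0)+w_1\sum_ax_a-\Theta\cut(x).
\end{equation}

\emph{Step 2: the network.} Let $M$ be a large constant. Set $\delta=1/M$, $a_0=1$ and $w_0=|w_1|+1$. There are $4N$ nodes, none of which has isolation.
\begin{itemize}
\item Each vertex $a$ is a node with $\alpha_a=\gamma_a=0$, loss $\ell_a=w_0-w_1$, and no self-protection. It has mitigation $\rho_a\in[0,1]$ at cost $Mw_0\rho_a$.
\item Each ordered adjacent pair $e=(a,b)$ is a node with $\alpha_e=1$, $\gamma_e=M$, loss $\ell_e=Md_1$, self-protection cost $c$, and no mitigation. Its links are $\beta_{ae}=r-1$ and $\beta_{eb}=(d_0-d_1)/w_0$.
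\end{itemize}
The degrees are at most $6$, and Assumption~\ref{A:basic} holds with $\Lambda$ depending only on $c$ and $M$. In the initial state $x^0$, exactly the vertex nodes are infected. Under any control, a pair node is infected at rate at most $r$ and recovers at rate $M$. Thus
\begin{equation}\label{E:rare}
\E X_{t,e}\le r/M\qquad\text{for all }t.
\end{equation}

\emph{Step 3: the value.} Below, implied constants depend only on $c$ and the choices in Step~1. Let
\[
v(x)=Mw_0\sum_ax_a+\sum_{e=(a,b)}x_e\,d_{x_b}.
\]
We compute $f+\mathcal L^uv-\delta v$. The mitigation costs cancel the effect of vertex recoveries on the first sum. The other terms of order $M$ also cancel, because
\[
Mx_e\big[d_1+(d_0-d_1)(1-x_b)-d_{x_b}\big]=0 .
\]
Vertex nodes flip at rate $O(1)$, so their flips contribute $O(\sum_ex_e)$ through the second sum. We obtain
\[
f+\mathcal L^uv-\delta v=4N-w_1\sum_ax_a+\sum_{e=(a,b)}\big[c(\eta_e)+\eta_er^{x_a}d_{x_b}\big]+O\Big(\sum_ex_e\Big).
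\]
Each bracket is at least $\Gamma(x_a,x_b)$, with equality for a minimizing $\eta_e$. Put $C_0=w_0+4+3\Gamma(0,0)$. Dynkin's formula, \eqref{E:cut} and \eqref{E:rare} give
\[
\delta J(x^0;u)\ge C_0N-\Theta\,\delta\,\E\int_0^\infty e^{-\delta t}\cut(X_t)\dd t-O(N/M).
\]
Equality holds up to $O(N/M)$ when all the $\eta_e$ are minimizing.

Now let $y\in\{0,1\}^N$ be a maximum cut. Use minimizing $\eta_e$ and $\rho_a=1-y_a$. A vertex with $y_a=1$ stays infected. By \eqref{E:rare}, a vertex with $y_a=0$ is infected at time $t$ with probability at most $e^{-t}+O(1/M)$. So the discounted average of $\E\cut(X_t)$ is within $O(N/M)$ of $\cut(y)$. Therefore
\[
\delta V(x^0)=C_0N-\Theta\max_y\cut(y)+O(N/M).
\]
Fix $M$ so that the error is below $\Theta\epsilon_1N/3$. Since $\delta V(x^0)=O(N)$, an estimate of $V(x^0)$ within a sufficiently small factor $1+\epsilon_0$ determines the maximum cut within $\epsilon_1N$. \qed

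\end{document}
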